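# A sharp bound on unequal step sizes in the split equality common fixed point problem for infinite families of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The viscosity algorithm of Hanjing and Suantai moves its two unknowns with a common step size. We allow two step sizes whose ratio tends to 1, keep the other control conditions, and determine how much the ratio may oscillate. A number $\omega\in[0,\infty]$ measures this oscillation against the viscosity coefficients, and the two linear operators determine a number $\Delta\in[0,1]$. For contraction constant $\rho$, the iterates converge strongly if $\omega<\infty$ and $\Delta\omega<4(1-\rho)$. For every ratio sequence with $\omega>4(1-\rho)$, there are admissible remaining parameters and families of linear nonexpansive mappings for which the iterates are unbounded. Hence convergence holds for all data if and only if $\omega=0$. The factor $\Delta$ is optimal for each pair of operators whose ranges meet nontrivially and have closed sum. Without the viscosity terms, weak convergence holds for all data if and only if the ratio is a sequence of bounded variation plus a square-summable sequence.

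2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Key words and phrases.* Split equality common fixed point problem, demicontractive mapping, viscosity approximation, variable metric, sharp control condition.

## 1. Introduction

Let $X_1,X_2,X_3$ be real Hilbert spaces, and let $A:X_1\to X_3$ and $B:X_2\to X_3$ be bounded linear operators. For mappings $S_i$ on $X_1$ and $T_i$ on $X_2$, $i\in\mathbb N$, the *split equality common fixed point problem* asks for a point of
$$\Omega=\Big\{(x,y)\in\bigcap_i Fix(S_i)\times\bigcap_i Fix(T_i): Ax=By\Big\}.$$
Moudafi and Al-Shemas [7] gave a weakly convergent simultaneous method for one pair of mappings. Eslamian [4] obtained strong convergence for infinite demicontractive families, using an infinite series at each step. Hanjing and Suantai [5] replaced the series by finite sums and the anchors by contractions $f_1,f_2$. Their method is the case $\delta_n=\gamma_n$ of
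$$
\begin{cases}
z_n=x_n-\gamma_nA^*(Ax_n-By_n),\\
u_n=z_n+\sum_{i=1}^n\alpha_{n,i}\alpha_n(S_i-I)z_n,\\
x_{n+1}=\theta_nf_1(x_n)+(1-\theta_n)u_n,\\
w_n=y_n+\delta_nB^*(Ax_n-By_n),\\
v_n=\beta_{n,0}w_n+\sum_{i=1}^n\beta_{n,i}T_iw_n,\\
y_{n+1}=\theta_nf_2(y_n)+(1-\theta_n)v_n.
\end{cases}\tag{1.1}
$$
The numbers $\alpha_n,\alpha_{n,i},\beta_{n,i},\theta_n$ lie in $[0,1]$. We retain the hypotheses of [5], imposing the step size restriction on both sequences.

- **(H)** Each $S_i$ is $k_1$-demicontractive, each $T_i$ is $k_2$-demicontractive, all $S_i-I$ and $T_i-I$ are demiclosed at zero, $\Omega\ne\emptyset$, and $f_1,f_2$ are $\rho$-contractions, $0\le\rho<1$.
- **(C1)** $\sum_{i=1}^n\alpha_{n,i}=\sum_{i=0}^n\beta_{n,i}=1$ and $\beta_{n,0}>k_2$.
- **(C2)** $\liminf_n\alpha_{n,i}>0$ and $\liminf_n(\beta_{n,0}-k_2)\beta_{n,i}>0$ for each $i\in\mathbb N$.
- **(C3)** $\theta_n\to0$ and $\sum_n\theta_n=\infty$.
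- **(C4)** $0<\underline\gamma\le\gamma_n,\delta_n\le\overline\gamma$, where $\overline\gamma(\|A\|^2+\|B\|^2)<2$.
- **(C5)** $0<\inf_n\alpha_n\le\sup_n\alpha_n<1-k_1$.

Put $f=(f_1,f_2)$. If $\delta_n=\gamma_n$, then by [5, Theorem 3.1] the iterates converge strongly to the unique $p^*\in\Omega$ such that
$$\langle f(p^*)-p^*,p-p^*\rangle\le0\quad\text{for all }p\in\Omega.\tag{1.2}$$

The two halves of the method have their own mappings, weights and contractions, but must agree exactly on the step size. The self-adaptive viscosity methods of [6] also use one step size. Put
$$r_n=\delta_n/\gamma_n.$$
A constant ratio merely rescales the inner product of $X_1$, which changes (1.2). To keep the same limit, **we assume throughout that $r_n>0$ and $r_n\to1$.**

**Question.** For which ratio sequences $\{r_n\}$ does the theorem of [5] remain true?

The closest general tool is the variable metric theory of Combettes and Vũ [1]. It uses metrics with $W_{n+1}\preceq(1+\eta_n)W_n$ and $\sum\eta_n<\infty$. The metrics relevant here are $r_n\|x\|^2+\|y\|^2$, for which this means $\sum|r_{n+1}-r_n|<\infty$. Treating the mismatch as an error by Xu's lemma [10] requires $|r_n-1|$ to be summable or $o(\theta_n)$. The recent sharp thresholds of [11] concern a different matter, namely step sizes that tend to zero.

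We answer the question in terms of a single number $\omega$, which vanishes under each of these conditions on $r_n$. Theorems 3.1 and 3.2 show that the critical contraction constant is $1-\omega/4$. Theorems 3.1 and 3.3 give the best constant for an individual pair $(A,B)$ whose ranges meet nontrivially and have closed sum. For example, if $\theta_n=1/(n+1)$ and $r_n=1+(-1)^nn^{-\mu}$ for large $n$, then convergence holds for all data exactly when $\mu>1/2$. Bounded variation requires $\mu>1$.

We use the following notation.

(i) $p_n=(x_n,y_n)$, $G(x,y)=Ax-By$, and
$$L_n(x,y)=\big(x-\gamma_nA^*G(x,y),\ y+\delta_nB^*G(x,y)\big).$$

(ii) For $\sigma>0$, $\|(x,y)\|_\sigma^2=\sigma\|x\|^2+\|y\|^2$, with inner product $\langle\cdot,\cdot\rangle_\sigma$. The subscript is omitted when $\sigma=1$.

(iii) $J=[a,b]$ denotes a finite interval of positive integers, and $\theta(J)=\sum_{n\in J}\theta_n$.

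## 2. Preliminaries

**Definition 2.1.** A mapping $S$ on a real Hilbert space is *$k$-demicontractive*, $0\le k<1$, if $Fix(S)\neq\emptyset$ and
$$\|Sz-x\|^2\le\|z-x\|^2+k\|Sz-z\|^2\quad\text{for all }z\text{ and all }x\in Fix(S).$$
For $k=0$ it is *quasi-nonexpansive*. We call $S-I$ *demiclosed at zero* if $z_j\rightharpoonup z$ and $Sz_j-z_j\to0$ imply $Sz=z$.

The fixed point set of a demicontractive mapping is closed and convex. Thus (1.2) says that $p^*$ is the fixed point of the contraction $P_\Omega f$.

**Definition 2.2.** For $\lambda>0$ and $J=[a,b]$, let
$$K_\lambda(J)=\min_{\sigma_a,\dots,\sigma_b\in\mathbb R}\Big\{\sum_{n=a+1}^b|\sigma_n-\sigma_{n-1}|+\lambda\sum_{n=a}^b(r_n-\sigma_n)^2\Big\}.\tag{2.1}$$
With $\inf\emptyset=\infty$, define
$$\omega=\inf\Big\{L\ge0:\ \sup_J\big(K_\lambda(J)-L\theta(J)\big)<\infty\text{ for every }\lambda>0\Big\},$$
$$\underline\omega=\sup\Big\{L\ge0:\ \inf_J\big(K_\lambda(J)-L\theta(J)\big)>-\infty\text{ for every }\lambda>0\Big\}.$$

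The expression in (2.1) is the discrete denoising functional of Rudin, Osher and Fatemi [9]. Taking growth rates uniformly over intervals follows the definition of the Bohl exponents [3].

**Definition 2.3.** With $\operatorname{diam}\emptyset=0$, let
$$\Delta=\Delta(A,B)=\inf_{s>0}\operatorname{diam}\big\{\|x\|^2:\ \|x\|^2+\|y\|^2=1,\ \|Ax-By\|\le s\big\}.$$

**Remark 2.1.**

(1) Suppose that $r_n=\sigma_n+e_n$, where $e_n^2=o(\theta_n)$ and $|\sigma_n-\sigma_{n-1}|\le L\theta_n$ for large $n$. Then $\omega\le L$. Summable terms may be added to either bound.

(2) We have $0\le\Delta\le1$. If $\operatorname{ran}G=\operatorname{ran}A+\operatorname{ran}B$ is closed, then $\operatorname{dist}(p,\ker G)\le C\|Gp\|$, so one may take $s=0$ in Definition 2.3. In particular, for the split common fixed point problem,
$$\Delta(A,I)=\frac1{1+m^2}-\frac1{1+\|A\|^2},\qquad m=\inf_{\|x\|=1}\|Ax\|.$$

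**Lemma 2.1** (cf. [5, Lemma 3.5]). *Let $S_1,\dots,S_n$ be $k$-demicontractive with a common fixed point $x$. If $c_i\ge0$ and $t=\sum c_i$, then*
$$\Big\|z+\sum c_i(S_iz-z)-x\Big\|^2\le\|z-x\|^2-(1-k-t)\sum c_i\|S_iz-z\|^2.$$

*Proof.* Expand the square. Then use $2\langle z-x,S_iz-z\rangle\le-(1-k)\|S_iz-z\|^2$ and $\|\sum c_i(S_iz-z)\|^2\le t\sum c_i\|S_iz-z\|^2$. □

The next lemma records the standard optimality conditions for (2.1); see, for example, [2].

**Lemma 2.2.** *The minimizer in (2.1) is unique and satisfies $\min_Jr\le\sigma_n\le\max_Jr$. There are $\varphi_a,\dots,\varphi_{b+1}\in[-1,1]$, with $\varphi_a=\varphi_{b+1}=0$, such that*
$$\varphi_n-\varphi_{n+1}=2\lambda(r_n-\sigma_n)\quad(a\le n\le b),$$
$$\varphi_n(\sigma_n-\sigma_{n-1})=|\sigma_n-\sigma_{n-1}|\quad(a<n\le b).$$

*Proof.* The functional is coercive and strictly convex, and truncation to $[\min_Jr,\max_Jr]$ does not increase it. The displayed relations say that $0$ is a subgradient at $\sigma$. □

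Finally, expanding the squares and using $r_n\gamma_n=\delta_n$ gives
$$\|L_np\|_{r_n}^2=\|p\|_{r_n}^2-\delta_nE_n(Gp),\qquad E_n(g)=2\|g\|^2-\gamma_n\|A^*g\|^2-\delta_n\|B^*g\|^2.\tag{2.2}$$

## 3. Main results

We first prove convergence, and then show that its hypothesis is sharp. The first lemma lets us work in a metric different from the one in (2.2), at a cost quadratic in the difference. Put
$$D_n=\|Gp_n\|^2+\sum_{i=1}^n\alpha_{n,i}\|S_iz_n-z_n\|^2+\sum_{i=1}^n\beta_{n,i}\|T_iw_n-w_n\|^2.$$

**Lemma 3.1.** *Assume* (H), (C1), (C2), (C4), (C5), *$r_n\to1$ and $\theta_n\to0$.*

(i) *Let $d>\Delta$. There are $q_0\in[0,1]$, $\Lambda,c>0$ and $\nu\in(0,\frac12]$ such that, for all large $n$, all $\bar p\in\Omega$ and all $\sigma,\sigma'\in[1-\nu,1+\nu]$,*
$$\|p_{n+1}-\bar p\|_{\sigma'}^2\le e^{\psi}\|p_n-\bar p\|_\sigma^2-cD_n+2\theta_n\langle f(\bar p)-\bar p,p_{n+1}-\bar p\rangle_{\sigma'},\tag{3.1}$$
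*where*
$$\psi=q_0(\sigma'-\sigma)+\tfrac d2|\sigma'-\sigma|+\Lambda(r_n-\sigma')^2-2(1-\rho)\theta_n.$$

(ii) *If $\{p_n\}$ is bounded and $D_n\to0$ along a subsequence, then $p_{n+1}-p_n\to0$ along that subsequence, and its weak cluster points belong to $\Omega$.*

*Proof.* (i) Write $p=(x,y)=p_n-\bar p$, $g=Gp=Gp_n$, and $(z,w)=L_np=(z_n,w_n)-\bar p$. By (2.2),
$$\|L_np\|_{\sigma'}^2-\|p\|_{\sigma'}^2=-\delta_nE_n(g)+(\sigma'-r_n)(\|z\|^2-\|x\|^2).$$
By (C4), $\delta_nE_n(g)$ is at least a fixed positive multiple of $\|g\|^2$, and $|\|z\|^2-\|x\|^2|\le C\|g\|\|p\|$. We estimate the last term by Young's inequality and then apply Lemma 2.1 in each component. Note that (C2) gives $\liminf(\beta_{n,0}-k_2)>0$. For $U=(u_n,v_n)-\bar p$ and large $n$, we obtain
$$\|U\|_{\sigma'}^2\le\big(1+\Lambda(r_n-\sigma')^2\big)\|p\|_{\sigma'}^2-c_1D_n,$$
with $\Lambda,c_1>0$ independent of $\sigma'\in[\frac12,\frac32]$.

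The product mapping $f$ is a $\rho$-contraction for $\|\cdot\|_{\sigma'}$. Hence $W=\theta_n(f(p_n)-f(\bar p))+(1-\theta_n)U$ satisfies
$$
\begin{aligned}
\|W\|_{\sigma'}^2&\le(1-(1-\rho)\theta_n)\big(\theta_n\rho\|p\|_{\sigma'}^2+(1-\theta_n)\|U\|_{\sigma'}^2\big)\\
&\le e^{\Lambda(r_n-\sigma')^2-2(1-\rho)\theta_n}\|p\|_{\sigma'}^2-(1-\theta_n)^2c_1D_n.
\end{aligned}\tag{3.2}
$$

Fix $d_1\in(\Delta,d)$, and choose $s$ so that the set in Definition 2.3 lies within $d_1/2$ of some $q_0\in[0,1]$. Considering $\|g\|\le s\|p\|$ and $\|g\|>s\|p\|$ separately gives
$$\big|\|x\|^2-q_0\|p\|^2\big|\le\tfrac{d_1}2\|p\|^2+s^{-2}\|g\|^2.$$
For small $\nu$, the same inequality holds with $\|p\|_\sigma$ and $d$ in place of $\|p\|$ and $d_1$. Therefore
$$\|p\|_{\sigma'}^2=\|p\|_\sigma^2+(\sigma'-\sigma)\|x\|^2\le e^{q_0(\sigma'-\sigma)+\frac d2|\sigma'-\sigma|}\|p\|_\sigma^2+2\nu s^{-2}\|g\|^2.$$
Insert this in (3.2), and decrease $\nu$ so that the last term is absorbed by half of the negative term. Now (3.1) follows from
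$$\|p_{n+1}-\bar p\|_{\sigma'}^2\le\|W\|_{\sigma'}^2+2\theta_n\langle f(\bar p)-\bar p,p_{n+1}-\bar p\rangle_{\sigma'}.$$

(ii) Along the subsequence, $Gp_n\to0$ and $(z_n,w_n)-p_n\to0$. By convexity, $\|u_n-z_n\|^2+\|v_n-w_n\|^2\le D_n$, so $p_{n+1}-p_n\to0$. By (C2), $S_iz_n-z_n\to0$ and $T_iw_n-w_n\to0$ for each $i$. Demiclosedness and the weak continuity of $G$ finish the proof. □

**Theorem 3.1.** *Assume* (H), (C1)–(C5) *and $r_n\to1$. If $\omega<\infty$ and*
$$\Delta(A,B)\,\omega<4(1-\rho),\tag{3.3}$$
*then every sequence generated by (1.1) converges strongly to the solution $p^*$ of (1.2).*

*Proof.* Choose $d>\Delta$ and $L>\omega$ with $dL<4(1-\rho)$. Take the constants of Lemma 3.1 and put $\lambda=2\Lambda/d$. There is $M$ such that $K_\lambda(J)\le L\theta(J)+M$ for all $J$. Choose $\Theta>0$ with
$$1+dM/2-\big(2(1-\rho)-dL/2\big)\Theta\le-3,$$
and partition $\mathbb N$ into consecutive blocks $J$ with $\Theta\le\theta(J)\le\Theta+1$.

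Consider a sufficiently late block $J=[a,b]$. Let $\sigma$ be the minimizer in (2.1), and put $\sigma_{a-1}=\sigma_a$. By Lemma 2.2, $\max_J|\sigma_n-1|\to0$ as $a\to\infty$. We may thus apply (3.1) with $\bar p=p^*$ and $(\sigma,\sigma')=(\sigma_{n-1},\sigma_n)$. The terms involving $q_0$ telescope, so the exponents $\psi_n$ satisfy
$$\sum_J\psi_n\le1+\tfrac d2K_\lambda(J)-2(1-\rho)\theta(J)\le-3,\qquad\sum_J|\psi_n|\le C.$$
Here and below, $C$ is independent of the block. Set
$$\kappa_n=\|p_n-p^*\|^2,\qquad H_J=\sum_{n\in J}\theta_n\max\{0,\langle f(p^*)-p^*,p_{n+1}-p^*\rangle_{\sigma_n}\}.$$
Iterating (3.1), and using $\frac12\le\sigma_n\le\frac32$, gives
$$\kappa_l+\sum_{n=a}^{l-1}D_n\le C(\kappa_a+H_J)\quad(a\le l\le b+1),\tag{3.4}$$
$$\kappa_{b+1}\le\tfrac12\kappa_a+CH_J.\tag{3.5}$$

Let $\kappa^*=\max_{a\le l\le b+1}\kappa_l$. Since $H_J\le C\sqrt{\kappa^*}$, (3.4) yields $\kappa^*\le C(1+\kappa_a)$. Then (3.5) gives $\kappa_{b+1}\le\frac12\kappa_a+C\sqrt{1+\kappa_a}$. It follows that $\{p_n\}$ is bounded. By (3.4) again, $\sum_JD_n\le C$.

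Let $\eta>0$. There is $s>0$ such that, for all large $n$,
$$D_n\le s\quad\Longrightarrow\quad\langle f(p^*)-p^*,p_{n+1}-p^*\rangle\le\eta.$$
Otherwise Lemma 3.1(ii) would give a weak cluster point in $\Omega$ that violates (1.2). Each block contains at most $C/s$ indices with $D_n>s$, and $\theta_n\to0$. Hence $\limsup H_J\le\eta(\Theta+1)$ along the blocks, and so $H_J\to0$. By (3.5), $\kappa_a\to0$ along the blocks, and (3.4) gives $\kappa_n\to0$. □

We turn to the lower bounds. By (2.2), a small coupling step almost preserves $r_n\|x\|^2+\|y\|^2$. The mappings can rotate $x$ and $y$ so that this step transfers squared norm between them. We keep as much of it as possible in $x$ while the smoothed ratio $\sigma_n$ rises, and in $y$ while it falls.

Fix $\rho\in[0,1)$ and $\varepsilon>0$. If $\theta_n<1$, call $(p_n,p_{n+1})$ an *$\varepsilon$-step at time $n$* if the points
$$(z_n,w_n)=L_np_n,\qquad(u_n,v_n)=\frac{p_{n+1}-\theta_n\rho p_n}{1-\theta_n}$$
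satisfy
$$\|u_n\|^2+\varepsilon\|u_n-z_n\|^2<\|z_n\|^2,\qquad\|v_n\|^2+\varepsilon\|v_n-w_n\|^2<\|w_n\|^2.\tag{3.6}$$
We have
$$t\big(\|z+(u-z)/t\|^2-\|z\|^2\big)=\|u\|^2-\|z\|^2+\tfrac{1-t}t\|u-z\|^2.$$
Thus (3.6) implies, for $1/(1+\varepsilon)\le t\le1$,
$$\|z_n+(u_n-z_n)/t\|<\|z_n\|,\qquad\|w_n+(v_n-w_n)/t\|<\|w_n\|.\tag{3.7}$$

**Lemma 3.2.** *Suppose that $\operatorname{ran}A+\operatorname{ran}B$ is closed and $\operatorname{ran}A\cap\operatorname{ran}B\ne\{0\}$. Let $0<d<\Delta$ and $0<\underline\gamma\le\overline\gamma$. There are a unit vector $\xi\in\ker G$ with both components nonzero and a constant $c_0>0$, depending only on these data, with the following property.*

*Let $\rho\in[0,1)$, $\eta\in(0,1]$ and $\varepsilon,\lambda>0$ with $\varepsilon\lambda\le c_0$. Suppose that $r_n\to1$, $\theta_n\to0$ and, for large $n$,*
$$\underline\gamma\le\gamma_n,\delta_n\le\overline\gamma,\qquad E_n(g)\le\varepsilon\|g\|^2\quad\text{for all }g\in X_3.$$
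*Then, for every $J=[a,b]$ with $a$ sufficiently large, there are points $p_{a-1},\dots,p_{b+1}$ such that:*

(i) *$p_{a-1}=\xi$, and $p_{b+1}$ is a positive multiple of $\xi$;*

(ii) *each $(p_n,p_{n+1})$ is an $\varepsilon$-step at time $n$, and $\|z_n\|,\|w_n\|\ge c_0\|p_n\|$;*

(iii) *$\log\|p_n\|^2\ge-4\theta(J)-1$ for all these $n$, and*
$$\log\|p_{b+1}\|^2\ge\tfrac d2K_\lambda(J)-2(1-\rho+\eta)\theta(J)-1.$$

*Proof.* Constants $C,C_1,C_2$ depend only on $A,B,d,\underline\gamma,\overline\gamma$. Terms $o(1)$ tend to zero as $a\to\infty$, uniformly in $b$ and $n$, with all other data fixed.

**Step 1. A path in $\ker G$.** Fix $d'\in(d,\Delta)$. Since the ranges meet nontrivially, the vectors $(x,y)$ with $Ax\neq0$ are dense in $\ker G$. By Remark 2.1(2), there is a plane $\Pi\subset\ker G$ on which $Ax$ does not vanish identically and on which the quadratic form $\|x\|^2$ has eigenvalues $q_-<q_+$ with $q_+-q_->d'$.

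Let $\xi^-,\xi^+$ be orthonormal eigenvectors. The map $(x,y)\mapsto Ax$ vanishes on at most one line of $\Pi$. After changing the sign of $\xi^+$ if necessary, it has no zero on the curve
$$(\xi_1(q),\xi_2(q))=\sqrt{\frac{q_+-q}{q_+-q_-}}\,\xi^-+\sqrt{\frac{q-q_-}{q_+-q_-}}\,\xi^+,\qquad q_-<q<q_+.$$
Thus $\|\xi_1(q)\|^2=q$, $\|\xi_2(q)\|^2=1-q$, and $h(q):=A\xi_1(q)=B\xi_2(q)\ne0$. Put
$$q_0=\tfrac12(q_-+q_+),\qquad Q=[q_0-d'/2,\ q_0+d'/2],\qquad\xi=(\xi_1(q_0),\xi_2(q_0)).$$
The set $Q$ is a compact subset of $(q_-,q_+)\subset(0,1)$.

**Step 2. Transfer between the components.** For $q\in Q$ and small $t$, consider the unit vector
$$P(q,t)=\Big(\sqrt{\frac q{q+t}}\,\xi_1(q+t),\ \sqrt{\frac{1-q}{1-q-t}}\,\xi_2(q+t)\Big).$$
It depends smoothly on $(q,t)$, its first component has squared norm $q$, and
$$GP(q,t)=-\frac{t}{2q(1-q)}h(q)+O(t^2).$$
For $(z,w)=L_nP(q,t)$ and $\chi(q)=\|h(q)\|^2/(q(1-q))$, it follows that
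$$\|z\|^2=q+\gamma_n\chi(q)t+O(t^2),\qquad\|w\|^2=1-q-\delta_n\chi(q)t+O(t^2).$$
Hence, uniformly in $q\in Q$ and large $n$,
$$\frac{\|z\|^2}{\|z\|^2+\|w\|^2}=q+\big((1-q)\gamma_n+q\delta_n\big)\chi(q)t+O(t^2).\tag{3.8}$$
The coefficient of $t$ is bounded away from zero. By the intermediate value theorem, every $q'$ sufficiently near $q$ is a value of (3.8) for some $t$ with $|t|\le C|q'-q|$.

**Step 3. The points.** Take $\sigma_n,\varphi_n$ from Lemma 2.2, and set $\varphi_{a-1}=\varphi_{b+2}=0$. Put
$$q_n=q_0+\tfrac{d'}2\varphi_n,\qquad\tau_n=q_n-q_{n+1}.$$
For $n\in J$, write $e_n=r_n-\sigma_n$. Then $\tau_n=d'\lambda e_n=o(1)$ on $J$, and $\tau_{a-1}=\tau_{b+1}=0$.

By Step 2, choose $|t_n|\le C|\tau_n|$ so that the quotient (3.8) for $P_n=P(q_n,t_n)$ equals $q_{n+1}$. In particular, $P_{a-1}=P_{b+1}=\xi$. With $m_n=\|L_nP_n\|$, we have
$$\|GP_n\|+\|L_nP_n-P_n\|+|m_n-1|\le C|\tau_n|,\qquad\|P_{n+1}-P_n\|\le C(|\tau_n|+|\tau_{n+1}|).\tag{3.9}$$
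For a constant $C_1$ to be chosen, define $p_n=R_nP_n$, where $R_{a-1}=1$ and
$$R_{n+1}=R_nm_ne^{-(1-\rho+\eta)\theta_n-\zeta_n},\qquad\zeta_n=C_1\varepsilon(\tau_n^2+\tau_{n+1}^2)+2^{-n}.$$
This gives (i). The lower bounds in (ii) hold because $\|z_n\|=R_nm_n\sqrt{q_{n+1}}$ and $\|w_n\|=R_nm_n\sqrt{1-q_{n+1}}$.

We check the first inequality in (3.6); the second is proved in the same way. By construction,
$$\|x_{n+1}\|=e^{-(1-\rho+\eta)\theta_n-\zeta_n}\|z_n\|,\qquad\|x_{n+1}-x_n\|=o(1)\|x_{n+1}\|.$$
Therefore, for large $a$,
$$\|u_n\|\le\frac{1-\rho\theta_n+o(1)\theta_n}{1-\theta_n}\|x_{n+1}\|\le e^{-\eta\theta_n/2-\zeta_n}\|z_n\|.$$
Since $\zeta_n=o(1)$, (3.9) also gives
$$\|u_n-z_n\|^2\le C_2(\tau_n^2+\tau_{n+1}^2+\theta_n^2+\zeta_n^2)\|z_n\|^2,$$
with $C_2$ independent of $C_1$. Choose $C_1=2C_2$. Using $e^{-s}\le1-s/2$ on $[0,1]$, we obtain, for large $a$,
$$\frac{\|u_n\|^2+\varepsilon\|u_n-z_n\|^2}{\|z_n\|^2}\le1-\frac{\eta\theta_n+\zeta_n}2+C_2\varepsilon(\theta_n^2+\zeta_n^2)<1.$$

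**Step 4. Growth.** Put $F(r,q)=\log(1+(r-1)q)$. Applying (2.2) to $P_n$ gives
$$m_n^2e^{F(r_n,q_{n+1})}=e^{F(r_n,q_n)}-\delta_nE_n(GP_n),$$
and hence
$$\log m_n^2\ge F(r_n,q_n)-F(r_n,q_{n+1})-C\varepsilon\tau_n^2.$$
For $r=1+o(1)$ we have $F=o(1)$, $\partial_rF=q+o(1)$ and $\partial_r\partial_qF=1+o(1)$. Thus, for $n\in J$,
$$F(r_n,q_n)-F(r_n,q_{n+1})=F(\sigma_n,q_n)-F(\sigma_n,q_{n+1})+(d'+o(1))\lambda e_n^2.$$
For $a<n\le b$, Lemma 2.2 gives
$$F(\sigma_n,q_n)-F(\sigma_{n-1},q_n)=q_0(\sigma_n-\sigma_{n-1})+\big(\tfrac{d'}2+o(1)\big)|\sigma_n-\sigma_{n-1}|.$$
Now sum by parts over $[a,l]$, where $l\le b$. The boundary terms, the telescoping terms, the term $\tau_{l+1}^2$ and the contribution of time $a-1$ are all $o(1)$. We get
$$
\begin{aligned}
\log R_{l+1}^2\ge{}&\big(\tfrac{d'}2+o(1)\big)\sum_{n=a+1}^l|\sigma_n-\sigma_{n-1}|+\big(d'+o(1)-C\varepsilon\lambda\big)\lambda\sum_{n=a}^le_n^2\\
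&-2(1-\rho+\eta)\theta([a,l])-o(1).
\end{aligned}
$$
Choose $c_0$ so small that also $Cc_0\le d/2$. Since $R_{a-1}=1$ and $R_a=1+o(1)$, both assertions of (iii) follow. □

The next theorem applies to every ratio sequence tending to 1. It uses a feature of (1.1): a new mapping enters at each step, and (C2) permits it to receive most of the weight.

**Theorem 3.2.** *Let $r_n\to1$, let $\{\theta_n\}$ satisfy* (C3), *and let $\rho\in[0,1)$. If $\omega>4(1-\rho)$, then there are data on separable Hilbert spaces and parameters satisfying* (H) *and* (C1)–(C5), *with $\delta_n/\gamma_n=r_n$, for which (1.1) generates an unbounded sequence. All $S_i,T_i$ can be taken linear and nonexpansive, and $f_1,f_2$ affine.*

*Proof.* We use Lemma 3.2 with $A_0=B_0:\mathbb R^2\to\mathbb R$ equal to the first coordinate. For this pair,
$$\|A_0\|=\|B_0\|=\Delta=1,\qquad E_n(g)=(2-\gamma_n-\delta_n)g^2.$$
Choose $d\in(0,1)$, $L<\omega$ and $\eta\in(0,1]$ with $dL\ge4(1-\rho+\eta)$. By the definition of $\omega$, there is $\lambda>0$ such that
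$$\sup_J\big(K_\lambda(J)-L\theta(J)\big)=\infty.\tag{3.10}$$
Take $\xi,c_0$ from Lemma 3.2 with $\underline\gamma=\frac12$ and $\overline\gamma=1$. Put
$$\varepsilon=\min\{1,c_0/\lambda\},\qquad\gamma_n=\frac{1-\varepsilon/4}{\max\{1,r_n\}},\qquad\delta_n=r_n\gamma_n.$$
Then (C4) holds, with upper bound $1-\varepsilon/4$. Since $2-\gamma_n-\delta_n\to\varepsilon/2$, the lemma applies.

If $J$ is split into consecutive intervals $J',J''$, joining their minimizers gives
$$K_\lambda(J)\le K_\lambda(J')+K_\lambda(J'')+\sup_nr_n.$$
Thus (3.10) remains true for intervals starting beyond any given index. We can therefore choose $J_m=[a_m,b_m]$, $m\ge1$, such that the windows $W_m=[a_m-2,b_m]$ are disjoint and increasing, $\theta_n\le\frac12$ on them, and the sequence of Lemma 3.2 for $J_m$ ends at a point of norm at least $4^m$.

For $i<n$, put $\alpha_{n,i}=0$ if $i$ and $n$ belong to the same window, and $\alpha_{n,i}=\varepsilon2^{-i-2}$ otherwise. Set
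$$\alpha_{n,n}=1-\sum_{i<n}\alpha_{n,i},\qquad\alpha_n=\alpha=\frac{1+\varepsilon/2}{1+\varepsilon},\qquad\beta_{n,0}=1-\alpha,\qquad\beta_{n,i}=\alpha\alpha_{n,i}.$$
Conditions (C1), (C2) and (C5) hold with $k_1=k_2=0$. Moreover,
$$s_n:=\alpha\alpha_{n,n}\ge\alpha(1-\varepsilon/4)\ge1/(1+\varepsilon).$$

Let $X_1=X_2=\ell^2(\mathbb N;\mathbb R^2)$ and $X_3=\ell^2(\mathbb N;\mathbb R)$, and let $A=B$ act as $A_0$ on each block. Take
$$p_1=(2^{-m}\xi)_{m\ge1},\qquad f(p)=p_1+\rho(p-p_1).$$
For $n$ outside the windows, put $S_n=T_n=I$. For $n\in W_m$, let $S_n,T_n$ be the identity on all blocks except the $m$-th. On that block, define them as follows.

- For $a_m-1\le n\le b_m$, use the points of Lemma 3.2. Let $S_n$ send $z_n$ to $z_n+(u_n-z_n)/s_n$ and vanish on $z_n^\perp$. Define $T_n$ in the same way from $w_n,v_n$. By (3.7), both have norm at most one.
- For $n=a_m-2$, let both mappings be $I$, or let both be $0$. The choice is made below.

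These mappings are linear and nonexpansive, and $0\in\Omega$, so (H) holds.

The blocks evolve independently. Since $\xi\in\ker G$, block $m$ stays at $2^{-m}\xi$ until time $a_m-2$. The two possible choices at that time produce states at time $a_m-1$ which differ by $c\,2^{-m}\xi$, where
$$c=(1-\theta_{a_m-2})s_{a_m-2}\ge\tfrac14.$$
At each time $n\in W_m$, only $S_n,T_n$ have positive weight and act nontrivially on block $m$. The difference of the two orbits obeys the linear recursion with $f$ replaced by $\rho I$. It therefore equals $c\,2^{-m}$ times the sequence of Lemma 3.2. For one of the two choices, block $m$ has norm at least $2^m/8$ at time $b_m+1$. Making that choice for every $m$ gives an unbounded sequence. □

Under a uniform lower bound on the oscillation, one pair of nonlinear mappings suffices, and the operators and parameters may be prescribed.

**Theorem 3.3.** *Suppose that $\operatorname{ran}A+\operatorname{ran}B$ is closed, $\operatorname{ran}A\cap\operatorname{ran}B\ne\{0\}$ and $\Delta>0$. Let the parameters satisfy* (C1)–(C5), *with $r_n\to1$, and with $\theta_n<1$ and $\beta_{n,0}<1$ for every $n$. Let $\rho\in[0,1)$ and*
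$$\Delta(A,B)\,\underline\omega>4(1-\rho).$$
*Then there are continuous quasi-nonexpansive mappings $S,T$, each with fixed point set $\{0\}$, such that $S_i=S$, $T_i=T$ and $f=\rho I$ satisfy* (H), *and $\|p_n\|\to\infty$ for some initial point.*

*Proof.* Choose $d\in(0,\Delta)$, $L<\underline\omega$ and $\eta\in(0,1]$ with $dL>4(1-\rho+\eta)$, and take $\xi,c_0$ from Lemma 3.2. The sequences $\alpha_n$ and $1-\beta_{n,0}$ are bounded away from zero. Choose $\varepsilon\ge2$ so that both are at least $1/(1+\varepsilon)$, and put $\lambda=c_0/\varepsilon$. Since $E_n(g)\le2\|g\|^2$, the lemma applies.

There is $M$ such that $K_\lambda(J)\ge L\theta(J)-M$ for all $J$. Hence, for a sufficiently large $\Theta$, every late interval with $\Theta\le\theta(J)\le\Theta+1$ gives a sequence from $\xi$ to $R\xi$ with $R\ge2$. Its intermediate norms are bounded below by a fixed positive constant. Choose such intervals $[a_m,b_m]$ with $a_{m+1}=b_m+2$, and concatenate the corresponding sequences after scaling.

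Before time $a_1-1$, use positive multiples of $\xi$ with $(u_n,v_n)=t(z_n,w_n)$, where $t\in(0,1)$ and $t^2+\varepsilon(1-t)^2<1$. We obtain an infinite sequence of $\varepsilon$-steps with $\|p_n\|,\|z_n\|,\|w_n\|\to\infty$.

The inequalities (3.6) are strict, and each $p_n$ occurs in at most two steps. So there are balls of radius at most one about the points $p_n$ within which all the points may be moved without violating (3.6). Both components of $L_n$ are nonzero linear maps, because $L_n\xi=\xi$. Choose the points successively, each outside finitely many proper closed affine subspaces. In this way we make the $z_n$ pairwise distinct and the $w_n$ pairwise distinct. The three norms still tend to infinity.

Put $z_n'=z_n+(u_n-z_n)/\alpha_n$. By (3.7), $\|z'_n\|<\|z_n\|$. Choose disjoint balls with centres $z_n$ and radii $0<\varrho_n<\min\{1,\|z_n\|-\|z_n'\|\}$, and define
$$Sx=\sum_n\max\{0,\,1-\|x-z_n\|/\varrho_n\}\,z_n'.$$
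A bounded set meets only finitely many of these balls. Hence $S$ is continuous, and on each bounded set $\|Sx\|\le c\|x\|$ for some $c<1$. It follows that $S$ is quasi-nonexpansive, $Fix(S)=\{0\}$, and $S-I$ is demiclosed at zero.

Define $T$ in the same way from $w_n'=w_n+(v_n-w_n)/(1-\beta_{n,0})$. Since $Sz_n=z_n'$ and $Tw_n=w_n'$, the sequence $\{p_n\}$ satisfies (1.1). □

In the corollaries, "for all data" means for all spaces, operators, mappings, initial points and remaining parameters that satisfy (H), (C1), (C2), (C4), (C5) and $\delta_n/\gamma_n=r_n$.

**Corollary 3.1.** *Let $r_n\to1$ and assume* (C3). *Algorithm (1.1) converges strongly to the solution of (1.2) for all data if and only if $\omega=0$.*

*Proof.* If $\omega=0$, apply Theorem 3.1. If $\omega>0$, apply Theorem 3.2 with $\rho$ sufficiently close to 1. □

**Corollary 3.2.** *Let $r_n\to1$ and $\theta_n\equiv0$. Algorithm (1.1) converges weakly to a point of $\Omega$ for all data if and only if*
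$$r_n=\sigma_n+e_n,\qquad\sum_n|\sigma_{n+1}-\sigma_n|<\infty,\qquad\sum_ne_n^2<\infty\tag{3.11}$$
*for some real sequences $\{\sigma_n\},\{e_n\}$. If (3.11) fails, the iterates can be unbounded for linear nonexpansive families.*

*Proof.* Under (3.11), $\sigma_n\to1$, and the exponents in (3.1) for $(\sigma,\sigma')=(\sigma_{n-1},\sigma_n)$ are absolutely summable. Hence $\sum D_n<\infty$, and $\|p_n-\bar p\|$ converges for every $\bar p\in\Omega$. By Lemma 3.1(ii), all weak cluster points lie in $\Omega$. These two properties imply weak convergence by Opial's lemma [8].

If $\sup_JK_1(J)<\infty$, a pointwise subsequential limit of the minimizers on $[1,b]$, as $b\to\infty$, satisfies (3.11) by Fatou's lemma. So failure of (3.11) gives (3.10) with $\lambda=1$ and any $L$. The construction following (3.10) does not use $\sum\theta_n=\infty$, and applies unchanged. □

**Remark 3.1.**

(i) For $r_n\equiv1$, Theorem 3.1 reduces to [5, Theorem 3.1].

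(ii) For a fixed $\rho$, we make no claim about equality in (3.3). For a fixed pair $(A,B)$ as in Theorem 3.3, Theorems 3.1 and 3.3 locate the threshold when $\underline\omega=\omega$. Corollaries 3.1 and 3.2 leave no undecided case.

## 4. Examples for the main results

In both examples $c>0$, and the formula for $r_n$ is imposed for all large $n$.

**Example 4.1.** Let
$$\theta_n=\frac1{n+1},\qquad r_n=1+c\,n^{-\mu}\sin(n^\mu),\qquad0<\mu<\tfrac12.$$
We show that $\underline\omega=\omega=2c\mu/\pi$. The variation of $c\sin u/u$ over $a^\mu\le u\le b^\mu$ is $(2c\mu/\pi)\log(b/a)+O(1)$. Taking $\sigma=r$ in (2.1) gives $\omega\le2c\mu/\pi$.

For the lower bound, fix $\lambda>0$ and $1<\beta<1/\mu-1$. Let $I_j$ be the set of integers within $j^\beta$ of $((j+\frac12)\pi)^{1/\mu}$. For large $j$ these sets are disjoint, and
$$r_n-1=(-1)^j\frac{c+o(1)}{\pi j}\quad\text{uniformly on }I_j.$$
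Let $\sigma$ be the minimizer on $J$. If $I_j\subset J$, Lemma 2.2 gives $|\sum_{I_j}(r_n-\sigma_n)|\le1/\lambda$. Thus the means of $r$ and $\sigma$ on $I_j$ differ by $o(1/j)$, uniformly in $J$.

By convexity, the variation of $\sigma$ is at least the sum of the absolute differences of its consecutive means. Those differences are $(2c+o(1))/(\pi j)$. The sum of $1/j$ over the relevant indices is $\mu\theta(J)+O(1)$. Hence $\underline\omega\ge2c\mu/\pi$, and the claim follows since $\underline\omega\le\omega$.

Every positive number is therefore the common value of $\underline\omega$ and $\omega$ for some ratio sequence. Consequently the constant in (3.3) cannot be improved for any pair $(A,B)$ covered by Theorem 3.3.

For instance, take $X_1=\mathbb R^2$ and $X_2=X_3=\mathbb R$, let $A$ be the first coordinate, and let $B=I$. Then $\Delta=\frac12$. For $\mu=\frac13$, Theorem 3.1 gives strong convergence when $c<12\pi(1-\rho)$, and Theorem 3.3 gives an orbit tending to infinity when $c>12\pi(1-\rho)$.

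**Example 4.2.** Let
$$\theta_n=(n+1)^{-s},\qquad r_n=1+c(-1)^nn^{-\mu},\qquad0<s\le1,\quad\mu>0.$$
If $2\mu>s$, Remark 2.1(1) with $\sigma_n\equiv1$ gives $\omega=0$.

Suppose that $2\mu\le s$, and put $d_n=|r_{n+1}-r_n|$. In any decomposition $r=\sigma+e$, either $|\sigma_{n+1}-\sigma_n|\ge d_n/2$ or $e_n^2+e_{n+1}^2\ge d_n^2/8$. For each fixed $\lambda$ and all large $n$, it follows that
$$|\sigma_{n+1}-\sigma_n|+\frac\lambda2(e_n^2+e_{n+1}^2)\ge\frac{\lambda d_n^2}{16}\ge\frac{\lambda c^2}{16}\theta_n.$$
Thus $K_\lambda(J)\ge\lambda c^2\theta(J)/16-M_\lambda$ for some constant $M_\lambda$. Since $\lambda$ is arbitrary, $\omega=\infty$.

Hence convergence holds for all data exactly when $\mu>s/2$. For $\mu\le s/2$, Theorem 3.2 gives unbounded iterates for every $c>0$, even with constant anchors and linear nonexpansive mappings.
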